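# Truth in ocLTL: Realizability and Synthesis with Quantification over Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a truth predicate to ocLTL, Asor's LTL+P modulo ω-categorical structures. Inputs and outputs are sentences, or more generally finite case distinctions with values in an effectively presented ω-categorical structure. A temporal formula may evaluate them in a model that neither player sees. This model is bound by a prefix of $k$ quantifiers, one for each of $k$ disjoint vocabularies. Such specifications reach every level of the projective hierarchy. We prove that realizability is nevertheless decidable for every prefix, and that one of the players always has a computable winning strategy. Over sentences the problem is $(k+2)$-EXPTIME-complete for each fixed $k\ge1$. Decidability extends to the models of some non-compact logics, including LTL. It fails if two models of the same vocabulary may be compared.

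## 1 Introduction

Asor [Aso26] reduces LTL+P synthesis modulo an ω-categorical structure to the propositional case, by replacing each bounded window of data with its type. His motivating structure is the Lindenbaum-Tarski algebra (LTA) of a logic, so that programs read and write sentences. A specification can then say that an output is consistent, or that it entails an input. It cannot say that an output is *true*. For example, it cannot directly express

$$\forall p.\ \mathsf{FG}\,\mathsf T(x)\to\mathsf{FG}\,\mathsf T(y),$$

which says that in every model $p$ where the inputs are eventually true, so are the outputs.

We show that synthesis stays decidable when truth is added, under any quantifier prefix that binds the model one vocabulary at a time (Theorem 13). We determine the complexity over sentences (Theorem 14), treat non-compact logics (Theorem 15), and show that comparing two models is undecidable (Proposition 17).

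The types of bounded windows no longer determine whether a trace is correct, and the winning conditions need not be Borel. So even determinacy needs a proof. Our main tool is a ranking of models that can be computed during the play. It shows that the player who has to satisfy all models never needs to distinguish more than two groups of models per automaton state.

## 2 Preliminaries

Let $\mathcal M$ be a countable ω-categorical structure, where finite structures are allowed. By the Ryll-Nardzewski theorem [Hod93], this means that the set $T_n(\mathcal M)$ of complete $n$-types is finite for each $n$. Every type is then isolated, and we have the *extension property*: if a type $\tau$ restricts to $\mathrm{tp}(\bar a)$, then $\tau=\mathrm{tp}(\bar a,\bar b)$ for some $\bar b$.

We call $\mathcal M$ *effectively presented* if its domain is computable and we can compute the sets $T_n(\mathcal M)$, restrictions of types, membership of a formula in a type, and the type of a tuple. A witness $\bar b$ can then be found by search.

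Let $\mathcal C=2^\omega$ be the Cantor space. Its points are the valuations of countably many atoms, and its clopen sets form the LTA of propositional logic. Every countable atomless Boolean algebra is isomorphic to this one. We use three facts about $\mathcal C$:

- It is compact.
- A locally constant function on it has finite image.
- A nonempty clopen set splits into any positive finite number of nonempty clopen sets.

**Definition 1 (Boolean power).** The domain of $\mathcal M[\mathcal C]$ is the set of locally constant functions $\mathcal C\to M$. For each first-order formula $\delta$ of $\mathcal M$ there is a relation $\Diamond\delta$, which holds of $\bar f$ iff $\mathcal M\models\delta(\bar f(p))$ for some $p$. The *support* of $\bar f$ is $\{\mathrm{tp}(\bar f(p)):p\in\mathcal C\}$.

The following is a version of a classical fact, cf. [WW69].

**Proposition 2.** *Taking supports identifies $T_n(\mathcal M[\mathcal C])$ with the set of nonempty subsets of $T_n(\mathcal M)$. Hence $\mathcal M[\mathcal C]$ is ω-categorical, and it is effectively presented if $\mathcal M$ is.*

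*Proof.* Every nonempty subset is a support, by splitting $\mathcal C$. Since types are isolated, two tuples have the same support iff they satisfy the same atomic formulas.

Suppose that $S\subseteq T_{n+1}(\mathcal M)$ restricts onto the support of $\bar f$. For each value $\bar a$ of $\bar f$, split $\bar f^{-1}(\bar a)$ into one part for each $\tau\in S$ extending $\mathrm{tp}(\bar a)$. On that part let $g$ be a witness for $\tau$ over $\bar a$. Then $(\bar f,g)$ has support $S$. So the possible supports of extensions of $\bar f$ depend only on the support of $\bar f$. Induction on formulas now evaluates every formula effectively from the support. ∎

A sequence of priorities satisfies the *parity condition* if the least priority that occurs infinitely often is even. We use the following standard results.

- An LTL+P formula has an equivalent Büchi automaton of exponential size [LPZ85].
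- A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [Pit07].
- A parity game of size $N$ with $d$ priorities is positionally determined and solvable in time $N^{O(d)}$ [EJ91].

## 3 ocLTL with Truth

### 3.1 Syntax and Semantics

Fix $k\ge0$. Put $\mathcal M_k=\mathcal M$ and $\mathcal M_{j-1}=\mathcal M_j[\mathcal C]$. An element $f$ of $\mathcal M_0$ is a locally constant function $\mathcal C^k\to M$, that is, a finite case distinction over $k$ disjoint propositional vocabularies. Fixing valuations of the first $j$ vocabularies leaves an element $f(p_1,\dots,p_j)$ of $\mathcal M_j$.

There are $s$ input streams $x^i$ and $s$ output streams $y^i$, all with values in $M_0$. A *trace* $\pi$ gives their values at all times. A *program* computes the outputs at time $t$ from the inputs up to time $t$.

Fix a lookback $\ell$. A *data formula of level $j$*, for $0\le j\le k$, is a first-order formula of $\mathcal M_j$ whose free variables are among $x^i_{-h},y^i_{-h}$ with $0\le h\le\ell$. We omit the subscript when $h=0$.

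**Definition 3.** A *specification* has the form
$$\Phi=\mathsf Q_1p_1\cdots\mathsf Q_kp_k.\ \varphi,\qquad \varphi::=\delta\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\mathsf Y\varphi\mid\varphi\,\mathsf S\,\varphi,$$
where $\mathsf Q_j\in\{\forall,\exists\}$ and $\delta$ ranges over data formulas of all levels.

For $\delta$ of level $j$ and $\bar p\in\mathcal C^k$, we write $\pi,\bar p,t\models\delta$ iff $\delta$ refers to no negative time and
$$\mathcal M_j\models\delta\big[x^i_{-h}\mapsto\pi_{x^i}(t-h)(p_1,\dots,p_j),\ \ y^i_{-h}\mapsto\pi_{y^i}(t-h)(p_1,\dots,p_j)\big].$$
The temporal operators keep $\bar p$ fixed and have their usual meaning. We write $\pi\models\Phi$ iff
$$\mathsf Q_1p_1\in\mathcal C\ \cdots\ \mathsf Q_kp_k\in\mathcal C.\quad\pi,\bar p,0\models\varphi .$$
A program *realizes* $\Phi$ if all its traces satisfy $\Phi$.

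We also use $\mathsf F,\mathsf G$ and their past versions $\mathsf O,\mathsf H$. For $k=0$ this is ocLTL, up to the treatment of the first $\ell$ steps.

The main example is the two-element Boolean algebra $\mathcal M=\mathbf 2$. Data values are then sentences up to equivalence, and Boolean equations are expressible at every level. For a Boolean term $u$ we write $\mathsf T(u)$ for the level-$k$ formula $u=1$. It says that the sentence $u$ is true in $\bar p$. All other equations and inequalities are of level $0$ unless we say otherwise. Thus $u\ne0$ means that $u$ is consistent.

### 3.2 Expressive Power

**Remark 4.** Consider $\forall p.\ \mathsf G(y\neq0)\wedge\mathsf{FG}\neg\mathsf T(y)$. An infinite sequence of pairwise disjoint consistent sentences satisfies it. Cycling through $\ell+2$ of these sentences violates it. With constant inputs, the two traces have the same window type at every time.

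An ocLTL formula defines a Borel set of traces, in the product of the discrete topologies. So does a deterministic parity automaton with registers. Specifications with truth go much further.

**Proposition 5.** *Let $\mathcal M=\mathbf 2$ and $k\ge1$, and let the prefix alternate. Some specification with this prefix defines a set of traces that is $\boldsymbol\Sigma^1_k$-hard if $\mathsf Q_1=\exists$, and $\boldsymbol\Pi^1_k$-hard if $\mathsf Q_1=\forall$, under continuous reductions.*

*Proof.* By complementation assume $\mathsf Q_k=\exists$. Every subset of $2^\omega$ in the class has the form $\{z:\mathsf Q_1p_1\cdots\mathsf Q_kp_k.\,(z,\bar p)\in R\}$ with $R$ a $G_\delta$ set [Kec95].

Write $R$ as a decreasing intersection of open sets, and write each of these as a disjoint union of clopen sets. List all these clopen sets as $R_0,R_1,\dots$, keeping repetitions. A point lies in $R$ iff it lies in $R_t$ for infinitely many $t$. Send $z$ to a trace whose input $x$ at time $t$ is the section of $R_t$ at $z$, with all other streams $0$. This is a continuous reduction to the specification with $\varphi=\mathsf{GF}\,\mathsf T(x)$. ∎

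## 4 Realizability

We turn $\Phi$ into a finite parity game by removing its quantifiers from the inside out. An inner part of $\Phi$ may test data formulas of outer levels. We therefore use games that receive information from outside.

### 4.1 Games

A *game* has a finite set $O$ of *observations* and a finite set $E$ of *contexts*. The system and the environment move alternately. In round $n$, the player on turn picks a move $a_n$ from a nonempty set determined by the history. The history and $a_n$ determine an observation $o_n\in O$. Then a context $e_n\in E$ arrives and joins the history. Some set of plays $a_0e_0a_1e_1\cdots$ is declared *winning*, meaning that the system wins them.

A game is *finite* if it is given by finite sets $V$ of states and $A$ of moves, an initial state $v_0$, legal moves $A(v)\subseteq A$, observations $o(v,a)$, transitions $\Delta(v,a,e)$ and priorities $\Omega(v)$, and its winning plays are those satisfying the parity condition. The *dual* $\mathcal G^d$ of a game exchanges the players and complements the winning set.

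**Definition 6 (Simulation).** Let $\mathcal G,\mathcal H$ have the same observations, contexts and first player. Spoiler and Duplicator build one play of each game, as follows.

- On the environment's turns, Spoiler moves in $\mathcal H$ and Duplicator answers in $\mathcal G$.
- On the system's turns, Spoiler moves in $\mathcal G$ and Duplicator answers in $\mathcal H$.
- The answer must produce the same observation as Spoiler's move. Spoiler then picks one context for both games.

We write $\mathcal G\sqsubseteq\mathcal H$ if Duplicator has a strategy that always answers, and makes the play of $\mathcal H$ winning whenever the play of $\mathcal G$ is winning. We write $\mathcal G\equiv\mathcal H$ if both directions hold.

Composing strategies shows that $\sqsubseteq$ is transitive. By definition, $\mathcal G\sqsubseteq\mathcal H$ iff $\mathcal H^d\sqsubseteq\mathcal G^d$. If $|E|=1$ and $\mathcal G\sqsubseteq\mathcal H$, then composition with Duplicator's strategy carries winning strategies of the system from $\mathcal G$ to $\mathcal H$, and those of the environment from $\mathcal H$ to $\mathcal G$.

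Let $\mathcal P(O)$ be the set of nonempty subsets of $O$.

**Definition 7 (Quantified game).** Let $\mathcal G$ have observations $O$ and contexts $\mathcal P(O)\times E$. For $\mathsf Q\in\{\forall,\exists\}$, the game $\mathsf Q\mathcal G$ has observations $\mathcal P(O)$ and contexts $E$. It runs one play of $\mathcal G$ at each point $p\in\mathcal C$.

A move is a locally constant function $f$ such that each $f(p)$ is legal in the play at $p$. Its observation is the set $S$ of the observations made at all points. When a context $e$ arrives, every point receives the context $(S,e)$. A play is winning iff $\mathsf Qp\in\mathcal C$ the play at $p$ is winning.

**Lemma 8.** *If $\mathcal G\sqsubseteq\mathcal H$ then $\mathsf Q\mathcal G\sqsubseteq\mathsf Q\mathcal H$. Moreover, $\exists\mathcal G=(\forall\mathcal G^d)^d$.*

*Proof.* Duplicator applies its strategy at each point separately. The history at $p$ is locally constant in $p$, so the answer is too. Observations agree at each point, so the sets $S$ agree, and hence so do the contexts that the points receive. The implication between the winning conditions holds at each point, and both quantifiers preserve it. The second claim is immediate. ∎

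We now express $\Phi$ in these terms. The *window* after a move consists of the last $2\ell+2$ moves, or of all moves if there are fewer. Put
$$O_k=\bigcup_{m=1}^{2\ell+2}T_{ms}(\mathcal M),\qquad O_{j-1}=\mathcal P(O_j),\qquad E_j=O_{j-1}\times\dots\times O_0 ,$$
so that $E_0$ is a singleton.

The game $\mathcal G_k$ has observations $O_k$ and contexts $E_k$. The environment starts, moves are tuples in $M^s$, and the observation is the type of the window. After round $2t+1$, the observation and the context together have one component in each $O_j$. By Proposition 2 we may read this component as a type of the window in $\mathcal M_j$. It then gives truth values at time $t$ to the data formulas of level $j$. If the component is not such a type, we make them all false. A play is winning iff these truth values satisfy $\varphi$.

Put $\mathcal G_{j-1}=\mathsf Q_j\mathcal G_j$. The moves of $\mathcal G_0$ are the tuples in $M_0^s$, so its plays are the traces. By Proposition 2, the $O_j$-component produced at $(p_1,\dots,p_j)$ is the actual type in $\mathcal M_j$ of the window there. Hence the system's winning strategies in $\mathcal G_0$ are exactly the programs that realize $\Phi$.

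The first step of the reduction is the argument of [Aso26].

**Lemma 9.** *There is a finite game $\mathcal F_k\equiv\mathcal G_k$.*

*Proof.* A state records the turn, the type of the window, and the state of a deterministic parity automaton for $\varphi$. A move is a type for the next window that agrees with the recorded type on their shared variables. This type is also the observation. In both simulations, Duplicator answers a tuple with the type of the resulting window, and answers a type with a witness given by the extension property. The two plays have the same observations and contexts, and these determine the winner. ∎

### 4.2 The Cell Game

Let $\mathcal G$ be a finite game with contexts $\mathcal P(O)\times E$. We define a game $N(\mathcal G)$, with observations $\mathcal P(O)$ and contexts $E$, in which finitely many *cells* stand for the points of $\mathcal C$.

1. A position is a nonempty finite set of cells, each cell $z$ carrying a state $v(z)\in V$. Initially there is one cell $(v_0,0)$, with state $v_0$.
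2. Each move of the system begins with a *merge*. The system gives every cell a flag $b\in\{0,1\}$. The cells with state $v$ and flag $b$, if there are any, are replaced by one cell $(v,b)$ with state $v$.
3. The player on turn picks a nonempty set $B_z\subseteq A(v(z))$ for each cell $z$. The observation is $S=\{o(v(z),a): z\text{ a cell},\ a\in B_z\}$.
4. When a context $e$ arrives, each cell $z$ is replaced by the cells $(z,a)$ for $a\in B_z$. The state of $(z,a)$ is $\Delta(v(z),a,(S,e))$.
5. A *thread* is an infinite sequence of cells, one from each position, each arising from the previous one by these replacements. A play is winning iff the states along every thread satisfy the parity condition.

The system merges in every second round, so all cells belong to a fixed set of size $O(|V||A|^2)$. A Büchi automaton of polynomial size can guess a thread and check that it violates the parity condition. We determinize and complement this automaton and add it to the position. This makes $N(\mathcal G)$ a finite game with $2^{\mathrm{poly}(|V|,|A|)}$ states and moves, and $\mathrm{poly}(|V|,|A|)$ priorities.

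A merge creates threads that join the past of one point to the future of another. We have to show that the system can always merge without creating a losing thread.

### 4.3 Ranks

Fix a play of $\forall\mathcal G$. Let $v_n(p)$ be the state at $p$ after $n$ rounds, and let $c_n(p)=\Omega(v_n(p))$. For each odd $i$ up to the largest priority, define
$$\rho^n_i(p)=t-\sum_{\substack{t<m\le n\\ c_m(p)=i}}2^{-m},$$
where $t$ is the last $m\in\{1,\dots,n\}$ with $c_m(p)<i$, and $t=0$ if there is none.

The *rank* of $p$ after $n$ rounds is the vector $\rho^n(p)=(\rho^n_1(p),\rho^n_3(p),\dots)$. It is locally constant in $p$ and computable from the history. We compare ranks lexicographically, and write $r|_i$ for the coordinates of $r$ with index at most $i$.

**Lemma 10.** *Let $i$ be odd. If $c_{n+1}(p)\ge i$ then $\rho^{n+1}(p)|_i\le\rho^n(p)|_i$. The inequality is strict if $c_{n+1}(p)=i$.*

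*Proof.* The coordinates with index below $c_{n+1}(p)$ do not change. If $c_{n+1}(p)=i$, then coordinate $i$ drops by $2^{-n-1}$. ∎

**Lemma 11.** *If the play of $\forall\mathcal G$ is winning, then for each odd $i$ the set $\{\rho^n_i(p):n\in\mathbb N,\ p\in\mathcal C\}$ is well-ordered.*

*Proof.* Suppose that $\rho^{n_j}_i(p_j)$ is strictly decreasing in $j$. The sum in the definition lies in $[0,1)$, so $t$ is the ceiling of $\rho^n_i(p)$. After dropping finitely many terms, $t$ is therefore the same for all $j$.

Let $D_j=\{m:t<m\le n_j,\ c_m(p_j)=i\}$. The sums $\sum_{m\in D_j}2^{-m}$ increase strictly, so the indicator sequences of the $D_j$ increase strictly in the lexicographic order. They converge coordinatewise to the indicator sequence of a set $D$, which is lexicographically above each of them. The set $D$ is infinite. Otherwise $D_j\supseteq D$ for large $j$, and $D_j$ would not be lexicographically below $D$.

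For $m>t$, let $C_m$ be the set of points $p$ such that for all $m'$ with $t<m'\le m$ we have $c_{m'}(p)\ge i$, with equality when $m'\in D$. These sets are closed and decreasing.

They are also nonempty. Take $m^*\in D$ with $m^*\ge m$, and take $j$ such that $D_j$ agrees with $D$ up to $m^*$. Then $n_j\ge m^*$, and so $p_j\in C_m$.

By compactness some point lies in every $C_m$. The least priority that it sees infinitely often is $i$, so the play is not winning. ∎

### 4.4 Equirealizability

**Proposition 12 (Two cells per state).** *For every finite game $\mathcal G$ as in §4.2, $\forall\mathcal G\equiv N(\mathcal G)$.*

*Proof.* **First we show $N(\mathcal G)\sqsubseteq\forall\mathcal G$.** Duplicator maintains a locally constant surjection $\kappa$ from $\mathcal C$ onto the current cells, such that $\kappa(p)$ carries the state at $p$.

If Spoiler plays an environment move $f$ in $\forall\mathcal G$, Duplicator answers with $B_z=f(\kappa^{-1}(z))$. If Spoiler plays a system move in $N(\mathcal G)$, Duplicator first composes $\kappa$ with the merge. It then splits each $\kappa^{-1}(z)$ into nonempty clopen parts, one for each $a\in B_z$, and lets $f$ be $a$ on that part.

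In both cases the observations agree, and $p\mapsto(\kappa(p),f(p))$ is the new surjection. Each point follows a thread with the same states. So if all threads satisfy the parity condition, so do all points.

**Now we show $\forall\mathcal G\sqsubseteq N(\mathcal G)$.** Duplicator gives each cell $z$ a *label* $r(z)$, which is always the rank of some point. After $n$ rounds, say that $z$ *covers* $p$ if
$$v(z)=v_n(p)\quad\text{and}\quad\rho^n(p)\le r(z).$$
The invariant is that *every point is covered by some cell, and every cell covers some point*. It holds initially with the label $(0,\dots,0)$.

*Environment's turn.* Spoiler picks sets $B_z$. The pair $(v_n(p),\rho^n(p))$ divides $\mathcal C$ into finitely many nonempty clopen sets $U$, and all points of one $U$ are covered by the same cells. Duplicator plays a locally constant $f$ with
$$f(U)=\bigcup\{B_z: z\text{ covers the points of }U\}\quad\text{for each }U.$$
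By the invariant this is a nonempty set of legal moves.

*System's turn.* Spoiler picks $f$, and Duplicator first merges. For each state that occurs, it gives flag $1$ to one cell with the largest label among the cells of that state, and flag $0$ to the others. A merged cell takes the least label of its constituents.

The largest label of each state survives, so every point is still covered. Each merged cell has the state and label of one of its constituents, so it still covers a point. For each merged cell $z$, Duplicator then plays the nonempty set
$$B_z=\{f(p):z\text{ covers }p\}.$$

*Updating the labels.* On either turn we have arranged two properties:

- (a) For every cell $z$ and every $a\in B_z$, some point $p$ covered by $z$ has $f(p)=a$.
- (b) Every point $p$ is covered by some cell $z$ with $f(p)\in B_z$.

Hence the two moves have the same observation. When the context has arrived, put
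$$r(z,a)=\max\{\rho^{n+1}(p): z\text{ covers }p\text{ and }f(p)=a\}.$$
This is the maximum of a finite set, which is nonempty by (a). All points $p$ in this formula move to the state of $(z,a)$, so $(z,a)$ covers them. Together with (b), this restores the invariant.

Let $i$ be odd, and suppose that the state of $(z,a)$ has priority at least $i$. For a point $p$ that attains the maximum, Lemma 10 gives
$$r(z,a)|_i=\rho^{n+1}(p)|_i\ \le\ \rho^n(p)|_i\ \le\ r(z)|_i,\tag{1}$$
and the first inequality is strict if the priority equals $i$.

*The winning condition.* Suppose that the play of $\forall\mathcal G$ is winning, but on some thread the least priority seen infinitely often is an odd number $i$. Merges never increase labels. By (1), the vectors $r(z)|_i$ along the thread are eventually non-increasing, and they decrease infinitely often. But labels are ranks, so by Lemma 11 these vectors lie in a finite lexicographic product of well-orders. This is a contradiction. ∎

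**Theorem 13 (Equirealizability).** *Let $\mathcal M$ be ω-categorical and effectively presented. From a specification $\Phi$, with any $k$ and any prefix, one can compute a finite parity game $\mathcal F_0$ with the following properties.*

1. *If the system wins $\mathcal F_0$, then a computable program realizes $\Phi$.*
2. *Otherwise, one computable strategy of the environment defeats every program.*

*In particular realizability is decidable, and the winner's strategy can be constructed from $\Phi$.*

*If all quantifiers are universal, the program needs to store only the current window and one locally constant function from $\mathcal C^k$ into a finite set determined by $\Phi$. For $\mathcal M=\mathbf2$ this is a bounded number of sentences.*

*Proof.* Start with $\mathcal F_k$ from Lemma 9. Put $\mathcal F_{j-1}=N(\mathcal F_j)$ if $\mathsf Q_j=\forall$, and $\mathcal F_{j-1}=N(\mathcal F_j^d)^d$ if $\mathsf Q_j=\exists$. If $\mathcal F_j\equiv\mathcal G_j$, then Proposition 12, duality and Lemma 8 give
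$$\mathcal F_{j-1}\equiv\mathsf Q_j\mathcal F_j\equiv\mathsf Q_j\mathcal G_j=\mathcal G_{j-1}.$$
Hence $\mathcal F_0\equiv\mathcal G_0$. As $E_0$ is a singleton, $\mathcal F_0$ is an ordinary parity game. Its winner has a positional strategy, which the simulations carry to $\mathcal G_0$. All the constructions, and all of Duplicator's strategies, are effective.

For a universal prefix, the simulation $\mathcal F_0\sqsubseteq\mathcal G_0$ uses only Lemma 9 and the first half of Proposition 12, applied pointwise. The former remembers the window. The latter remembers the position and $\kappa$, which at each point take values in a fixed finite set. ∎

## 5 Complexity

Write $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

**Theorem 14.** *Fix $k\geq1$ and $\mathcal M=\mathbf 2$, and let $s,\ell$ be given in unary. Realizability is in $(k+2)$-EXPTIME for every prefix of length $k$. It is $(k+2)$-EXPTIME-hard for the alternating prefix $\forall\exists\forall\cdots$ of length $k$, even with $\ell=0$.*

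### 5.1 Upper Bound

By Proposition 2, each $\mathcal M_j$ has at most $\exp_{k+1}(m)$ types in $m$ variables. So we can list all observations and contexts, and evaluate all data formulas on them, in time $\exp_{k+1}(\mathrm{poly})$.

The game $\mathcal F_k$ has at most $\exp_2(\mathrm{poly})$ states and moves, and each application of $N$ adds one exponential. Thus $\mathcal F_0$ has size $\exp_{k+2}(\mathrm{poly})$ and $\exp_{k+1}(\mathrm{poly})$ priorities. It is built and solved in time $\exp_{k+2}(\mathrm{poly})$.

### 5.2 Lower Bound

The class $(k+2)$-EXPTIME equals alternating space $\exp_{k+1}(\mathrm{poly})$ [CKS81]. Put $N_j=\exp_{j+1}(n)$. Consider an alternating machine and an input on which it uses at most $N_k$ tape cells, where $n$ is polynomial in the input length. We assume that all computations halt and that halting configurations repeat. Each step is governed by a universal or an existential choice bit, according to the state.

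**Encoding.** Some outputs are required to be $0$ or $1$ at all times, and together they spell a word. A *$0$-block* is a single letter that carries an $n$-bit number, called its value. For $1\le j\le k+1$, a *$j$-block* is a word
$$\#_j\,B_0c_0\,B_1c_1\cdots B_rc_r$$
in which the $B_h$ are $(j-1)$-blocks. For $j\le k$ the $c_h$ are the binary digits of its value, least significant first. For $j=k+1$ they are the symbols of a configuration, and $\#_{k+1}$ carries the two choice bits.

Every $0$-block is *correct*. A $j$-block is correct if $r=N_{j-1}-1$ and each $B_h$ is correct with value $h$.

A formula $\mathit{Shape}$ of polynomial size, with data formulas of level $0$, says the following:

- The outputs in question spell an infinite sequence of $(k+1)$-blocks, and all $1$-blocks are correct.
- In each block, the first sub-block has all digits $0$. The last sub-block, and only the last, has all digits $1$.
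- The first configuration is the initial one, and no rejecting state occurs.
- Each universal choice bit equals the current truth value of $x^1=1$.

There remain the following conditions, for $0\le j\le k$.

> $(C_j)$ Let $B,B'$ be $j$-blocks of equal value in consecutive $(j+1)$-blocks, which for $j<k$ belong to one $(j+2)$-block. Then the symbol after $B'$ is the one prescribed by binary increment if $j<k$, and by the machine if $j=k$.

The prescribed symbol is determined by boundedly many LTL+P properties of the position where $B$ starts. By induction on $j$, $\mathit{Shape}$ and $C_0,\dots,C_{j-1}$ imply that all $(j+1)$-blocks are correct. So $\mathit{Shape}$ and $C_0,\dots,C_k$ together say that the word encodes a computation that never rejects.

**Disputes.** Let $P_i$ be the environment for odd $i$ and the system for even $i$. When the prefix is evaluated on a completed trace, we think of $P_i$ as choosing $p_i$.

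For each $i\le k$, give $P_i$ two further streams. The *$i$-th marks* are the first times at which these streams equal $1$ at level $i$. They depend only on $p_1,\dots,p_i$. Also give $P_{i+1}$ one further stream $u$. The *$i$-th pointer* is the first time at which $\mathsf T(u)$ holds. A mark or pointer is at most one position, so any formula can be evaluated there from anywhere by means of $\mathsf{OF}$.

For $1\le i\le k$ and $i+j\le k+1$ we define a formula $\mathit{Eq}_{i,j}$. It says that $P_i$ upholds the claim that the $j$-blocks starting at the $i$-th marks have equal values.

- $\mathit{Eq}_{i,0}$ compares the two $n$-bit numbers.
- $\mathit{Eq}_{i,1}$ denies that the $i$-th pointer directly follows a digit of the second block which differs from the digit of the same index in the first block. The index is the $0$-block two letters before the pointer, so a formula of polynomial size can search the first block for it.
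- For $j\ge2$, $\mathit{Eq}_{i,j}$ is $\neg(\mathit{Diff}\wedge\mathit{Eq}_{i+1,j-1})$. Here $\mathit{Diff}$ says that the $(i+1)$-th marks start $(j-1)$-blocks in the first and second block respectively, and that these are followed by different digits.

Let $\mathit{Bad}_j$ say that the first marks start $j$-blocks placed as in $C_j$, regardless of their values, and that the symbol after the second is not the prescribed one. At most one $\mathit{Bad}_j$ holds for a given $p_1$. We take
$$\varphi=\mathit{Shape}\wedge\bigwedge_{j\le k}\neg(\mathit{Bad}_j\wedge\mathit{Eq}_{1,j}).$$

**Correctness.** Call a player *honest* if it does two things:

- It fills its streams for the $i$-th marks with distinct atoms of the $i$-th vocabulary. Then every pair of positions is marked by some $p_i$.
- At each $\bar p$, it places each of its pointers directly after the first differing digit of the relevant marked $1$-blocks, if there is one.

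The second rule depends only on the past and is locally constant in $\bar p$. So both players can be honest.

Assume that $\mathit{Shape}$ holds and all $j$-blocks are correct. Fix $p_1,\dots,p_i$ such that the $i$-th marks start two $j$-blocks, in order. We claim:

- If the values are equal and $P_i$ is honest, then $P_i$ can choose at its remaining quantifiers so as to make $\mathit{Eq}_{i,j}$ true.
- If the values differ and $P_{i+1}$ is honest, then $P_{i+1}$ can likewise make $\mathit{Eq}_{i,j}$ false.

For $j\le1$ this follows from the definitions. Let $j\ge2$. If the values are equal, then any $p_{i+1}$ that satisfies $\mathit{Diff}$ marks sub-blocks of different values, and by induction $P_{i+2}=P_i$ makes $\mathit{Eq}_{i+1,j-1}$ false. If the values differ, then $P_{i+1}$ marks two sub-blocks of equal value followed by different digits, and by induction it makes $\mathit{Eq}_{i+1,j-1}$ true. This proves the claim.

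If the machine accepts, the system plays honestly and spells the computation given by its winning choices. Any $p_1$ that satisfies $\mathit{Bad}_j$ marks blocks of different values. By the claim, the specification holds.

If the machine rejects, the environment plays honestly and supplies winning universal bits for as long as the word encodes a computation. Then $\mathit{Shape}$ fails or some $C_j$ fails. If $\mathit{Shape}$ holds, take the least such $j$. All $j$-blocks are correct, so the environment can choose $p_1$ to mark the violation. By the claim, the specification fails. This completes the proof of Theorem 14. ∎

## 6 Extensions

### 6.1 Non-Compact Logics

The Stone space of a countable atomless LTA is a copy of $\mathcal C$. If the logic is compact, each point is the theory of a model. Otherwise some points are not, and we may want the quantifiers to skip them.

Call $W\subseteq\mathcal C$ *punctured* if $W=\mathcal C\setminus\bigcup_nK_n$, where each $K_n$ is closed, nowhere dense and without isolated points, and $\bigcup_nK_n$ is dense.

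Restricting a quantifier to such a set can change the answer. Consider
$$\forall p.\ \mathsf G(y\ne0)\wedge\mathsf{XG}(y\le y_{-1})\wedge\mathsf F\neg\mathsf T(y).$$
Over $\mathcal C$ it is unrealizable, by compactness. Over a punctured set it is realized by shrinking $y$ to a missing point.

**Theorem 15.** *Let $\mathcal M$ be as in Theorem 13, and let each $p_j$ range over a set $W_j$ that is either $\mathcal C$ or punctured. Then one of the players has a winning strategy, and realizability is decidable. The answer depends on the $W_j$ only through which of them are punctured. The strategy is computable if, for each punctured $W_j$, one can decide from $U$ and $n$ whether the clopen set $U$ meets $K_n$.*

*Proof.* Lemma 8 holds for restricted quantifiers, with the same proof. So it suffices to compute, for finite $\mathcal G$, a finite game equivalent to $\forall^W\mathcal G$ for every punctured $W$.

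Let $\mathcal G'$ be $\mathcal G$, except that the environment may add an unobserved *tick* to each of its moves. A play of $\mathcal G'$ is winning if it has finitely many ticks or is winning in $\mathcal G$. This condition is ω-regular, so adding a deterministic parity automaton makes $\mathcal G'$ a finite game. Let $N'$ be $N(\mathcal G')$ with one extra rule: every set $B_z$ chosen by the environment contains a move without a tick. We show $\forall^W\mathcal G\equiv N'$ by refining the two strategies of Proposition 12 for $\mathcal G'$.

*Proof of $\forall^W\mathcal G\sqsubseteq N'$.* On the environment's turn in round $n$, Duplicator has to realize a prescribed set $f(U)$ on each clopen set $U$. This set contains a move without a tick. The $K_m$ are closed and nowhere dense, so Duplicator can confine the ticked moves to clopen sets that avoid $K_0\cup\dots\cup K_n$. It erases the ticks to obtain its move in $\forall^W\mathcal G$.

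Every point outside $W$ gets finitely many ticks. So if all points of $W$ are winning in $\mathcal G$, then all points of $\mathcal C$ are winning in $\mathcal G'$. The play of $N'$ is then winning, as in Proposition 12.

*Proof of $N'\sqsubseteq\forall^W\mathcal G$.* Besides $\kappa$, Duplicator keeps a finite partition of $\mathcal C$ into nonempty clopen *pieces* on which $\kappa$ is constant. The *height* $h(U)$ of a piece is the least $m$ with $U\cap K_m\ne\emptyset$. It exists by density.

When Spoiler plays an environment move $f$ in round $n$, Duplicator refines the partition so that the pieces have diameter at most $2^{-n}$ and $f$ is constant on each. It adds a tick on exactly those new pieces whose height has grown. Each old piece contains a new piece of the same height, so the resulting sets $B_z$ obey the extra rule.

When Spoiler plays a system move, Duplicator splits each piece $U\subseteq\kappa^{-1}(z)$ into one part for each $a\in B_z$, with every part meeting $K_{h(U)}$. This is possible because $U\cap K_{h(U)}$ is infinite. Heights do not change.

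Suppose that a point $p$ gets finitely many ticks. Then its pieces eventually have a constant height $m$, and they shrink to $p$. As $K_m$ is closed, $p\in K_m$. Thus every point of $W$ gets infinitely many ticks. If all threads are winning, then every point is winning in $\mathcal G'$, and so every point of $W$ is winning in $\mathcal G$.

Under the effectiveness assumption, all the clopen sets above can be found by search. ∎

**Proposition 16.** *In the Stone space of propositional future LTL over countably infinitely many atoms, the theories of traces form a punctured set.*

*Proof.* The LTA is atomless, since a fresh atom splits any consistent formula. For each formula $\theta$, let $K_\theta$ be the closed set of points that contain $\mathsf F\theta$ but no $\mathsf X^n\theta$.

No theory of a trace lies in any $K_\theta$. Conversely, let $p$ avoid all $K_\theta$, and make an atom $a$ true at time $t$ iff $\mathsf X^ta\in p$. By induction, a formula $\theta$ holds at $t$ iff $\mathsf X^t\theta\in p$. The only case that needs an argument is $\mathsf X^t(\theta_1\mathsf U\theta_2)\in p$. Since $p\notin K_{\mathsf X^t\theta_2}$, there is a least $n$ with $\mathsf X^{t+n}\theta_2\in p$. Unfolding the until then gives $\mathsf X^{t+m}\theta_1\in p$ for all $m<n$.

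The theories of traces are dense, so each $K_\theta$ is nowhere dense. If a formula $\chi$ meets $K_\theta$ and $a$ is a fresh atom, then both $\chi\wedge a$ and $\chi\wedge\neg a$ meet $K_\theta$. So $K_\theta$ has no isolated points. Finally, every consistent $\chi$ meets $K_a$ for a fresh atom $a$, so the union of the $K_\theta$ is dense. ∎

### 6.2 Two Models

Definition 3 interprets each vocabulary once. This restriction cannot simply be dropped.

**Proposition 17.** *Over $\mathbf2[\mathcal C]$, realizability is undecidable for specifications $\forall p\,\forall p'.\ \varphi$ in which $\varphi$ may test the truth of a sentence both in $p$ and in $p'$.*

*Proof.* Let $\psi$ be an LTL formula over tuples of propositions $a_1,b_1,a_2,b_2$. It is undecidable whether there are two causal functions, each computing $b_i$ from $a_i$ alone, that jointly realize $\psi$ [PR90]. Following the encoding of [FHL+18], make the $a_i$ inputs and the $b_i$ outputs, and take
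$$\varphi=\psi^p\wedge\bigwedge_{i=1,2}\mathsf G\big(\mathsf H(a_i^p\leftrightarrow a_i^{p'})\to(b_i^p\leftrightarrow b_i^{p'})\big),$$
where a superscript names the model in which truth is tested.

Two such functions, applied at each point, give a program that realizes the specification. Conversely, run a realizing program on inputs that are pairwise distinct atoms. Every Boolean input sequence then occurs at some point. The last two conjuncts make each $b_i$ a causal function of $a_i$, and the first says that these functions realize $\psi$. ∎

## 7 Application

Take $k=1$ and $\mathcal M=\mathbf 2$. Theorem 13 applies to the sentences of every compact logic with a countable atomless LTA, such as first-order logic over a countably infinite relational signature. Realizability is decidable even if the logic is not. For a logic with computable syntax, running the synthesized program needs only a consistency oracle. Theorem 15 and Proposition 16 cover the case where the data are LTL formulas and the models are actual traces.

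As an example, let $x$ be a report and let $y$ be what the program believes:
$$\forall p.\ \ \mathsf G(y\le x)\ \wedge\ \mathsf G(x\ne0\to y\ne0)\ \wedge\ \big(\mathsf{FG}\,\mathsf T(x)\to\mathsf{FG}\,\mathsf T(y)\big)\ \wedge\ \psi .$$
The program must accept each report, stay consistent when it can, and recover from finitely many lies. The formula $\psi$ is a policy for revising beliefs.

With $\psi=\top$ the specification is realized by $y=x$. It becomes unrealizable if $\psi$ demands $y=x\wedge y_{-1}$ whenever this is consistent. Indeed, the inputs $a,1,1,\dots$ then keep $y$ false forever in the models of $\neg a$. Theorem 13 decides, for every policy $\psi$ in the language, whether recovery is possible, and it builds a program when it is.

With $k=2$, one vocabulary can describe facts and the other decisions. The prefix $\forall p_1\exists p_2$ then says that, whatever the facts are, some decision satisfies a temporal condition on the whole stream of accepted commands. Such conditions are natural for the command filters that [Aso24, Aso26] propose for AI safety. Our truth predicate refers to a model outside the run. We do not treat commands that are evaluated on the program's own execution.

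## 8 Related Work

1. **Synthesis over data.** The language ocLTL, its use over LTAs, and the type argument of Lemma 9 come from [Aso26], which builds on [Aso24]. Other decidable cases of synthesis over infinite data appear in [BP22, EFK20, RS23]. In these works the winning condition is ω-regular in a continuous finite abstraction of the trace, and hence Borel. By Proposition 5, ours in general is not.

2. **Populations.** In [BDG+19], a controller applies one action to many agents in order to gather them in a target state. The game with infinitely many agents is reduced there to a game on supports and transfer graphs, and our cell game uses the same kind of graphs. Here both players treat points individually, each point has its own parity condition, and that condition also reads the supports. This is why we need flags and ranks.

3. **Hyperproperties and partial information.** In HyperLTL synthesis [FHL+18], quantifiers range over the runs of one program. The $\exists^*\forall^1$ fragment is decidable, while the $\forall\forall$ and $\forall\exists$ fragments are not. Our quantifiers range over different parts of one model, and any alternation is decidable. Proposition 17 adapts their argument, which rests on [PR90].

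4. **Non-Borel games.** Determinacy of all analytic games follows from large cardinals [Mar70] and requires them [Har78]. Determinacy of the games given by 2-tape Büchi automata is already equivalent to effective analytic determinacy [Fin13]. Theorem 13 gives a family of games, reaching every projective level, that are determined in ZFC.

5. **Borrowed tools.** Definition 6 is a form of alternating simulation [AHKV98]. The ranks combine parity signatures [EJ91] with a lexicographic order on histories, as in the Kleene-Brouwer order used in [Mar70] and the profiles of [FKVW11]. The covering invariant is the Egli-Milner order on sets. Nested counters checked by quantifier alternation are classical, cf. [SVW87].

## 9 Conclusion

A truth predicate takes ocLTL out of the Borel hierarchy, yet synthesis remains decidable under every prefix of quantifiers over disjoint vocabularies. Over sentences, each quantifier of an alternating prefix $\forall\exists\cdots$ costs exactly one exponential. The step that makes this possible is Proposition 12, which replaces a continuum of models by two cells per state.

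We have not settled the cases between Theorem 13 and Proposition 17, where quantifiers over one vocabulary occur inside Boolean or temporal operators. The simplest of them is $(\forall p.\,\varphi)\vee(\forall p.\,\psi)$. It calls for two rankings of the same points, and no single point need be highest in both.
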